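# Neuron pruning reaches logarithmic width at three hidden layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how deep a random ReLU network must be before deleting whole neurons is as effective, as a function of the accuracy, as deleting individual weights. Weight pruning reaches error $\varepsilon$ at width $O(\log(1/\varepsilon))$. Neuron pruning of a network with one hidden layer needs width $\Omega(1/\varepsilon)$, even when the target is a single neuron [FGMN26], and the case of deeper networks was open. We prove that this exponential gap *persists with two hidden layers and disappears with three*.

More generally, every norm-bounded target with $h$ hidden layers is approximated by deleting neurons from a Gaussian network with $h+2$ hidden layers and width $O(\log(1/\varepsilon))$. The implied constant depends on $h$ and on the target's width $d$. With $2h+O(\log d)$ hidden layers, a number that is still independent of $\varepsilon$, width $\mathrm{poly}(d,h,\log(1/\varepsilon))$ suffices.

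## 1 Introduction

A large random neural network already contains accurate subnetworks before any of its weights are trained. This is the strong lottery ticket hypothesis. It grew out of the experiments of [FC19, RWK+20], was first proved in [MYSS20], and is now known to hold at a width that grows only logarithmically with the inverse error [PRN+20, OHR20, Bur22].

These proofs delete individual weights, which leaves irregular sparse matrices. Deleting whole neurons is more attractive, since it leaves a smaller dense network, but the known results for it are discouraging. With one hidden layer it is no stronger than a random features model [MYSS20], and it needs exponentially more width than weight pruning [FGMN26]. The latter work describes the expressive power of neuron pruning as largely open, and reads its lower bound as evidence that neuron pruning is not viable in deep networks. We study the following question.

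> *Does the exponential gap between neuron pruning and weight pruning hold at every fixed depth?*

**Theorem 1** (Informal, see Theorems 2 and 4). *Fix an input dimension $d\ge 3$. The width at which neuron pruning $\varepsilon$-approximates a ReLU neuron is $(1/\varepsilon)^{\Omega(1)}$ with two hidden layers and $\Theta(\log(1/\varepsilon))$ with three. For a target of any depth, two extra layers give logarithmic width.*

We highlight three aspects of this result.

1. It gives the exact depth at which the separation of [FGMN26] ends. The model is theirs: Gaussian weights, no biases, no rescaling, and uniform error on a ball.
2. Only the second hidden layer has to grow as $\varepsilon$ shrinks. It is also the only layer whose surviving neurons depend on the target.
3. The disappearance of the gap is not special to low dimension. At a larger depth, still independent of $\varepsilon$, the width is also polynomial in the size of the target (Theorem 3).

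## 2 Our Results

### 2.1 The pruning model

Let $\sigma(t)=\max(t,0)$, applied coordinatewise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $d\ge3$ and $\varepsilon,\delta\in(0,1/2]$.

**Definition 2.1** (Host and pruning). The *host* with $H$ hidden layers and width $N$ is the function
$$x\mapsto W_{H+1}\,\sigma(W_H\cdots\sigma(W_1x))$$
from $\mathbb R^d$ to $\mathbb R$. Each hidden layer has $N$ neurons, and all weights are independent $\mathcal N(0,1)$. A *pruning* keeps a subset of each hidden layer and sets the outputs of the other neurons to zero. A pruning $g$ *$\varepsilon$-approximates* $f$ if $|g(x)-f(x)|\le\varepsilon$ whenever $|x|\le1$.

**Definition 2.2** (Targets). The class $\mathcal F(d,h)$ consists of the functions
$$f(x)=a^\top\sigma(A_h\cdots\sigma(A_1x)),\qquad A_i\in\mathbb R^{d\times d},\quad \|A_i\|\le1,\quad |a|\le1 .$$

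Narrower targets are included by padding with zeros. Inserting an identity layer shows that $\mathcal F(d,h)\subseteq\mathcal F(d,h+1)$.

### 2.2 Our main result: Two extra layers give logarithmic width

**Theorem 2** (Main result). *For all $d$ and $h\ge1$ there is a constant $C(d,h)$ with the following property. Consider the host with $h+2$ hidden layers and width*
$$N\ge C(d,h)\log(1/\varepsilon)\log(1/\delta).$$
*With probability at least $1-\delta$, every $f\in\mathcal F(d,h)$ is $\varepsilon$-approximated by some pruning.*

The constant in our proof is at least exponential in $d$. A deeper host avoids this cost.

**Theorem 3** (Polynomial dependence on the dimension). *There is an absolute constant $C$ such that the conclusion of Theorem 2 holds for the host with $H$ hidden layers and width $N$, whenever $H$ is odd and*
$$H\ge 2h+C\min\{\log d,\ \log\log(d/\varepsilon)\},\qquad N\ge \big(dH\log(1/\varepsilon)\big)^{C}\log(1/\delta).$$

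**Remark 2.3.** Both theorems assert existence, and we do not claim that the pruning can be found efficiently. We also do not know whether $2h+O(1)$ hidden layers suffice for width $\mathrm{poly}(d,h,\log(1/\varepsilon))$.

### 2.3 Lower bounds

The number $h+2$ in Theorem 2 cannot be replaced by $h+1$. For $h=1$, this fails on every target that is not linear.

**Theorem 4** (Two hidden layers need polynomial width). *Let $f\in\mathcal F(d,1)$ be any function that is not linear. There is $c>0$, depending only on $f$, such that the following holds. If $H\le2$ and $N\le c\,\varepsilon^{-1/7}$, then with probability at least $0.9$ no pruning $\varepsilon$-approximates $f$. For $f(x)=\sigma(\alpha\cdot x)$ with $|\alpha|=1$, the constant $c$ is absolute.*

The dependence on $\varepsilon$ in Theorem 2 is also optimal.

**Proposition 2.4.** *Suppose $|f(x_0)|=v\ge2\varepsilon$ for some unit vector $x_0$. If with probability at least $1/2$ some pruning $\varepsilon$-approximates $f$, then $HN\ge\log_2(v/(2\varepsilon))$.*

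### 2.4 Relation to recent work

Malach, Yehudai, Shalev-Shwartz, and Shamir [MYSS20] introduced the comparison between the two kinds of pruning. They showed that neuron pruning with one hidden layer is equivalent to random features, so it inherits the lower bounds of [YS19]. Ferré, Giroire, Mallmann-Trenn, and Natale [FGMN26] proved the $\Omega(1/\varepsilon)$ bound for a bias-free target neuron, again with one hidden layer. Theorem 4 extends their separation by one layer, with a smaller exponent. Theorem 2 shows that it extends no further.

Earlier positive results with polynomial width allow operations other than deleting neurons.

1. Weight pruning achieves logarithmic width at twice the target's depth [PRN+20], and even with one extra layer [Bur22].
2. Da Cunha, d'Amore, and Natale [CDN23] obtain structured tickets in convolutional networks. Besides removing filters, they delete blocks of weights inside the surviving filters.
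3. Giannou, Rajput, and Papailiopoulos [GRP23] tune a real scale and shift at every neuron.

Williams et al. [WPR+24] prove universal approximation by learned masks and biases, but without polynomial width bounds.

## 3 Technical overview

### 3.1 A natural attempt and where it breaks

Consider a layer whose $i$-th neuron has incoming weights $v_i$ and outgoing weights $u_i$. Keeping the set $S$ implements the map $y\mapsto\sum_{i\in S}u_i\,\sigma(v_i\cdot y)$. If the kept neurons are always active, this is the linear map $\sum_{i\in S}u_iv_i^\top$. Choosing $S$ is then a random subset sum problem, as it is for weight pruning [Lue98, PRN+20]. Rank-one expansions of this kind, with real coefficients, appear in [GRP23].

**Lemma 3.1** (Pruning to a linear map). *Let $V\subseteq\mathbb R^b$ have standard Gaussian measure at least $p$. Let $R\ge1$ and $\eta,\delta\in(0,1/2]$. Let $u_i\in\mathbb R^a$ and $v_i\in\mathbb R^b$, for $i\in[N]$, be independent standard Gaussian vectors, where*
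$$N\ge(2abR/p)^C\log(1/\eta)\log(1/\delta)$$
*for an absolute constant $C$. With probability at least $1-\delta$, every $M\in\mathbb R^{a\times b}$ with $\|M\|_F\le R$ has a set $S\subseteq\{i:v_i\in V\}$ for which*
$$\Big\|M-\sum_{i\in S}u_iv_i^\top\Big\|_F\le\eta .$$

One would like to apply this lemma to each matrix of the target. The obstacle is the first layer. Without a bias, a first-layer neuron is active on only half of the ball. Each such neuron that we keep therefore adds a new kink, which must later be cancelled.

Theorem 4 makes this obstacle precise. With two hidden layers, keeping $n$ first-layer neurons forces $n/2$ coincidences among the weights, each to precision about $\varepsilon$. Only $N^{O(n)}$ choices of neurons are available to produce them.

### 3.2 Our approach: A telescoping identity

We keep a number of first-layer neurons that does not depend on $\varepsilon$, and we undo their effect exactly.

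**Definition 3.2** (Covering family). Vectors $w_{j,i}\in\mathbb R^d$, for $j\in[d]$ and $i\in[k]$, form a *covering family* if the following hold.

1. For all $j$ and $x$, we have $\sum_{i}\sigma(w_{j,i}\cdot x)\ge|x|$.
2. For each $I=(i_1,\dots,i_d)\in[k]^d$, the matrix $W_I$ with rows $w_{1,i_1},\dots,w_{d,i_d}$ is invertible.

**Lemma 3.3** (Undoing a random layer). *Let the rows of $W\in\mathbb R^{dk\times d}$ be a covering family. For every $A\in\mathbb R^{d\times d}$ with $\|A\|\le1$, there are matrices $B$ and $E$ such that*
$$\sigma(Ax)=E\,\sigma\big(B\,\sigma(Wx)\big)\qquad\text{for all }x .$$
*The matrix $B$ has $d(2k)^d$ rows and entries of magnitude at most $1+\max_I\|W_I^{-1}\|$. The entries of $E$ lie in $\{0,\pm1\}$.*

Any $d$ active neurons, one for each $j$, determine $x$ linearly. The difficulty is that the active neurons vary with $x$, and we have no spare layer in which to select them. We write each target neuron as a telescoping sum of $d$-fold finite differences, one for each $I$. The difference indexed by $I$ vanishes whenever a neuron of $I$ is inactive, so no selection is needed.

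The vector $\sigma(Wx)$ is nonnegative. Hence second-layer neurons with positive weights are linear, and Lemma 3.1 lets us choose the map from the first layer to the third. Positive homogeneity allows this one map to control all later layers as well (Proposition 7.1).

Lemma 3.3 lists exponentially many linear decoders. For Theorem 3, we instead compute a suitable decoder from a coarse rounding of the data, using a shallow Boolean circuit. A one-dimensional telescoping sum handles the inputs on which rounding is ambiguous.

## 4 Preliminaries

**Networks.** Networks have no biases unless we say otherwise, so they are positively homogeneous. A value $t$ can be carried through a layer as $\sigma(t)-\sigma(-t)$.

**Amplification.** A host of width $N\lceil\log_2(1/\delta)\rceil$ contains $\lceil\log_2(1/\delta)\rceil$ independent hosts of width $N$, and we may delete all but one. It therefore suffices to prove Theorems 2 and 3 with success probability $1/2$.

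**Concentration.** The following facts are used only for Theorem 3.

**Fact 4.1** ([DS01]). *Let $G$ be an $m\times k$ standard Gaussian matrix with $k\le m$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt k+t$ of $\sqrt m$.*

**Fact 4.2** (Symmetrization with the lemmas of Sauer and Massart, see [SB14]). *Let $(\xi_i,w_i)\in\mathbb R\times\mathbb R^d$ be i.i.d. with $\mathbb E\xi_i^2\le1$, and let $n\ge2$. Then*
$$\mathbb E\sup_x\Big|\frac1n\sum_{i\le n}\xi_i\mathbf 1[w_i\cdot x>0]-\mathbb E\,\xi_1\mathbf 1[w_1\cdot x>0]\Big|=O\Big(\sqrt{d\ln n/n}\Big).$$

**Threshold circuits.** These are Boolean circuits whose gates are linear threshold functions with polynomially bounded integer weights.

**Fact 4.3** ([CSV84, HAB02, Ber84]). *Iterated addition, multiplication, comparison, and division of binary integers have threshold circuits of constant depth and polynomial size. So does integer matrix multiplication. The determinant and adjugate of a $k\times k$ integer matrix reduce to $O(\log k)$ rounds of matrix products. They therefore have threshold circuits of depth $O(\log k)$ and size polynomial in $k$ and the bit length.*

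## 5 Undoing a random layer: Proof of Lemma 3.3

Fix $x$. Write $y_{j,i}=\sigma(w_{j,i}\cdot x)$, and define the prefix sums
$$Y_{j,i}=y_{j,1}+\dots+y_{j,i},\qquad Y_{j,0}=0 .$$
For $I\in[k]^d$, let $\hat x_I=W_I^{-1}(y_{1,i_1},\dots,y_{d,i_d})^\top$. All of these are linear functions of $y=\sigma(Wx)$.

**Claim 5.1.** *For every $\alpha$ with $|\alpha|\le1$,*
$$\sigma(\alpha\cdot x)=\sum_{I\in[k]^d}\ \sum_{b\in\{0,1\}^d}(-1)^{b_1+\dots+b_d}\ \sigma\Big(\alpha\cdot\hat x_I-\sum_{j=1}^dY_{j,\,i_j-1+b_j}\Big).\tag{1}$$

*Proof.* We first show that replacing $\hat x_I$ by $x$ does not change the inner sum. There are two cases.

- If $y_{j,i_j}>0$ for every $j$, then $y_{j,i_j}=w_{j,i_j}\cdot x$ for every $j$. Hence $\hat x_I=x$.
- If $y_{j,i_j}=0$ for some $j$, then $Y_{j,i_j-1}=Y_{j,i_j}$. The terms with $b_j=0$ cancel those with $b_j=1$. The inner sum is zero whichever vector stands in place of $\hat x_I$.

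After this replacement we sum over $i_1,\dots,i_d$ in turn. For any function $\psi$,
$$\sum_{i=1}^k\big(\psi(Y_{j,i-1})-\psi(Y_{j,i})\big)=\psi(0)-\psi(Y_{j,k}).$$
The right side of (1) therefore equals
$$\sum_{b\in\{0,1\}^d}(-1)^{b_1+\dots+b_d}\,\sigma\Big(\alpha\cdot x-\sum_jb_jY_{j,k}\Big).$$
Since $Y_{j,k}\ge|x|\ge\alpha\cdot x$, every term with $b\neq0$ is zero. ∎

Apply (1) to each row $\alpha$ of $A$. The arguments of $\sigma$ on the right give the rows of $B$, and the signs give $E$. The coefficient of $y_{j,i}$ in an argument receives at most $\|W_I^{-1}\|$ in magnitude from $\alpha\cdot\hat x_I$, and at most $1$ from the prefix sums. This proves Lemma 3.3. ∎

## 6 Pruning to a linear map: Proof of Lemma 3.1

**Structure of this section.** We first treat subset sums of nearly isotropic Gaussian vectors, using the second moment method as in [BDHT23, BCC+22, CDN23]. We then group the rank-one matrices into blocks whose sums are such vectors.

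### 6.1 Gaussian subset sums

**Proposition 6.1.** *Let $R\ge 1$ and $\eta,\delta\in(0,1/2]$. Consider $n$ independent centered Gaussian vectors in $\mathbb R^D$, with covariances between $I$ and $(1+1/D)I$. Suppose $n\ge(2DR)^C\log(1/\eta)\log(1/\delta)$. With probability at least $1-\delta$, every $z$ with $|z|\le R$ is within $2\eta$ of a subset sum.*

*Proof.* Let $R'=4DR$. We first handle a single target $z$ with $|z|\le R'$.

Take $k$ groups of $q=16D$ vectors each, where $k=\lceil C'(R'^2+D\ln(2D/\eta))\rceil$ for a large constant $C'$. A *transversal* picks one vector from each group. It *hits* if its sum is within $\eta$ of $z$. Let $\omega$ be the volume of a ball of radius $\eta$, and set $p_0=\omega(2\pi k)^{-D/2}$. Since $\omega\ge(2\eta/\sqrt D)^D$, our choice of $k$ ensures $p_0\ge2^{-k}$.

The density of a transversal's sum is at most $(2\pi k)^{-D/2}$. On the ball around $z$, it is at least
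$$(2\pi k)^{-D/2}(1+1/D)^{-D/2}e^{-(R'+1)^2/(2k)}\ge e^{-1}(2\pi k)^{-D/2}.$$
Thus each transversal hits with probability between $p_0/e$ and $p_0$.

Suppose two transversals agree in $j\le k/2$ groups. Given the first, the second contains $k-j$ fresh vectors. So both hit with probability at most
$$p_0\cdot\omega\,(2\pi(k-j))^{-D/2}=p_0^2(1-j/k)^{-D/2}\le p_0^2\,e^{Dj/k}.$$
For $j>k/2$ we use the bound $p_0$.

Let $X$ count the hits. Two random transversals agree in $J\sim\mathrm{Bin}(k,1/q)$ groups, so
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le e^2\Big(\mathbb Ee^{DJ/k}+\frac{\Pr[J>k/2]}{p_0}\Big)\le e^2\Big(e^{2D/q}+\frac{2^kq^{-k/2}}{p_0}\Big)\le16 .$$
Hence $\Pr[X>0]\ge1/16$.

To handle all targets, take two batches, each consisting of $O(\log(1/\delta))$ independent repetitions of this construction. A batch misses any fixed point of the ball of radius $R'$ with probability at most $\delta/8$. By Markov's inequality, with probability at least $1-\delta$, each batch misses at most a quarter of that ball by volume.

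Now let $|z|\le R$. The points $y$ with $|y|\le R'-R$ fill a fraction $(1-1/(4D))^D\ge3/4$ of the ball, and they satisfy $|z-y|\le R'$. So for some such $y$, the first batch hits $y$ and the second hits $z-y$. The union of the two subsets has its sum within $2\eta$ of $z$. ∎

### 6.2 From rank-one matrices to Gaussian vectors

*Proof of Lemma 3.1.* Let $D=ab$, let $\tilde v_i=v_i\mathbf 1[v_i\in V]$, and let $\Sigma=\mathbb E\tilde v_i\tilde v_i^\top$. For a unit vector $\theta$ we have $\Pr[|\theta\cdot v_i|\le p/2]\le p/2$. It follows that $(p^3/8)I\preceq\Sigma\preceq I$.

Split the indices into blocks of size $s=\lceil4000\,b^2D^2/p^6\rceil$. For a given block, let $\hat\Sigma=\sum_i\tilde v_i\tilde v_i^\top$. Then $\mathbb E\|\hat\Sigma-s\Sigma\|_F^2\le s\,\mathbb E|v_1|^4\le3sb^2$. By Markov's inequality, with probability at least $1/2$,
$$\Big(1-\frac1{3D}\Big)s\Sigma\preceq\hat\Sigma\preceq\Big(1+\frac1{3D}\Big)s\Sigma .$$
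Call such a block good. By a Chernoff bound, at least a quarter of the blocks are good with probability at least $1-\delta/2$.

Condition on all the $v_i$. Put $T=((1-\frac1{3D})s\Sigma)^{1/2}$, so that $I\preceq T\preceq\sqrt s\,I$. For a good block, $(\sum_iu_i\tilde v_i^\top)T^{-1}$ has independent Gaussian rows with covariance $T^{-1}\hat\Sigma T^{-1}$. This covariance lies between $I$ and $(1+1/D)I$.

Apply Proposition 6.1 to these matrices, with accuracy parameter $\eta/(2\sqrt s)$ and failure probability $\delta/2$. Every $MT^{-1}$ with $\|M\|_F\le R$ is then within $\eta/\sqrt s$ of a subset sum. Multiplying by $T$ and dropping the indices with $v_i\notin V$ gives the set $S$. ∎

## 7 Assembling the subnetwork: Proof of Theorem 2

The last ingredient says that controlling the first matrix of a random network controls the whole network. As in [Bur22], each target neuron is represented by several copies. Here the copies are rescaled rather than masked.

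**Proposition 7.1.** *For all $h$ and $m$ there are widths $n_1,\dots,n_h$ and $n_{h+1}=1$ with the following property. Let $R_\ell\in\mathbb R^{n_{\ell+1}\times n_\ell}$ be independent standard Gaussian matrices. With probability at least $0.95$, every scalar-valued network $F(y)=B_{h+1}\sigma(B_h\cdots\sigma(B_1y))$ of width at most $m$ can be written as*
$$F(y)=R_h\,\sigma(\cdots R_1\,\sigma(My))\qquad\text{with}\qquad\|M\|_F\le\prod_{\ell}\|B_\ell\|.$$

*Proof.* Choose $n_h,\dots,n_1$ in this order, and split the columns of each $R_\ell$ into $m$ blocks. If the blocks are large enough, then with probability $0.95$ the convex hull of every block contains the unit ball of its ambient space. Assume this event.

Let $z_1=B_1y$ and $z_{\ell+1}=B_{\ell+1}\sigma(z_\ell)$. We define matrices $C_\ell$ backwards, starting from $C_{h+1}=1$. Write column $j$ of $C_{\ell+1}B_{\ell+1}$ as a combination of the columns in block $j$ of $R_\ell$, with coefficients $s_i\ge0$ that sum to its norm. Let $C_\ell$ have entry $s_i$ at position $(i,j)$ for each $i$ in block $j$, and zeros elsewhere. Then
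$$R_\ell C_\ell=C_{\ell+1}B_{\ell+1},\qquad\|C_\ell\|_F\le\|C_{\ell+1}\|_F\,\|B_{\ell+1}\|.$$

The matrix $C_\ell$ is nonnegative and has at most one nonzero entry per row. Hence $\sigma(C_\ell z)=C_\ell\sigma(z)$ for all $z$, and so $R_\ell\sigma(C_\ell z_\ell)=C_{\ell+1}z_{\ell+1}$. The claim follows with $M=C_1B_1$. ∎

*Proof of Theorem 2.* All constants in this proof depend only on $d$ and $h$.

**Layer 1.** Keep the first $dk$ neurons, and let $W$ be their weight matrix. By the law of large numbers and a finite net, $\frac1k\sum_i\sigma(w_{j,i}\cdot x)$ tends in probability to $1/\sqrt{2\pi}$, uniformly over unit vectors $x$. Every $W_I$ is almost surely invertible. So for suitable constants $k$ and $K$, the following holds with probability at least $0.9$: the rows of $W$ are a covering family, and $\|W\|$ and all $\|W_I^{-1}\|$ are at most $K$.

On this event, apply Lemma 3.3 to the first matrix of $f\in\mathcal F(d,h)$, and merge $E$ into the following matrix. This gives $f(x)=F(y)$ for $y=\sigma(Wx)$. The network $F$ has $h$ hidden layers and width at most $m=d(2k)^d$. The product of the norms of its matrices is at most a constant $R$.

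**Layers $3$ to $h+2$.** Keep the first $n_1,\dots,n_h$ neurons respectively. Their outgoing weights form matrices $R_1,\dots,R_h$. After enlarging $K$, with probability at least $0.9$ the conclusion of Proposition 7.1 holds and $\prod_\ell\|R_\ell\|\le K$. Each target then has a matrix $M$, with $\|M\|_F\le R$, such that the input $My$ to layer 3 produces exactly $f(x)$ at the output.

**Layer 2.** Let $u_i\in\mathbb R^{n_1}$ and $v_i\in\mathbb R^{dk}$ be the weights joining neuron $i$ to the kept neurons of layers 3 and 1. Apply Lemma 3.1 with $V$ the positive orthant, $p=2^{-dk}$, and $\eta=\varepsilon/K^2$. If $N\ge C(d,h)\log(1/\varepsilon)$, then with probability at least $0.9$ each such $M$ is within $\eta$ of a matrix $\tilde M=\sum_{i\in S}u_iv_i^\top$ with all $v_i\in V$. Keep this set $S$.

Since $y\ge0$, the kept neurons of layer 2 are linear, and the input to layer 3 is $\tilde My$. For $|x|\le1$, the output error is at most $K\cdot\eta\cdot|y|\le\varepsilon$. The three events hold together with probability at least $0.7$. ∎

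## 8 Polynomial dependence on the dimension: Proof of Theorem 3

Two steps above cost exponentially much in $d$. We used neurons with all weights positive, and we listed all decoders.

**Structure of this section.** In Section 8.1 we prune the first two layers so that one coordinate dominates the rest. This makes a constant fraction of later neurons linear. In Sections 8.2 and 8.3 we build a shallow network that recovers $x$ from the second layer. In Section 8.4 we realize that network by pruning.

Fix a large absolute constant $C_1$, and then a large integer $C_0$. Set
$$n=d^{C_0},\qquad m=\lceil C_1d\ln n\rceil,\qquad\lambda=\frac1{100m},\qquad\gamma=n^{-1/4},\qquad\theta=n^{-3},$$
where $C_0$ is large enough that $n\ge m^{40}$. For a standard Gaussian $w\in\mathbb R^d$, set
$$\kappa=\lambda^2\sqrt{\pi/2}\;\mathbb E|w|/d\ \in\ [\lambda^2/d,\ 2\lambda^2].$$

### 8.1 The first two layers

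In layer 2 we keep $m+1$ neurons, numbered $0,\dots,m$. For $i\in[n]$, neuron $i$ of layer 1 has incoming weights $w_i$. It has outgoing weight $\xi_i$ to neuron $0$, and outgoing weights $u_i\in\mathbb R^m$ to the others.

Let $e=(1,\dots,1)/\sqrt m$. Let the rows of $P\in\mathbb R^{(m-1)\times m}$ be an orthonormal basis of $e^\perp$. Write $P_1$ for its first $d$ rows and $P_2$ for the rest.

As in [MYSS20], we thin the first layer so that its sum concentrates around a chosen mean. Independently for each $i\in[n]$, we put $i$ in the kept set $S$ with probability
$$\tfrac12\,\mathbf 1[\xi_i>0]\,\Big(1+\lambda\,\mathrm{sgn}(e\cdot u_i)+\lambda^2\,\mathrm{sgn}\big((P_1u_i)\cdot w_i\big)\Big).$$
The input to layer 2 is then $\frac n{4\pi}(r(x),z(x))$, where
$$r(x)=\frac{4\pi}n\sum_{i\in S}\xi_i\,\sigma(w_i\cdot x),\qquad z(x)=J(x)\,x,\qquad J(x)=\frac{4\pi}n\sum_{i\in S:\ w_i\cdot x>0}u_iw_i^\top .$$

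**Lemma 8.1.** *With probability at least $0.9$, the following hold for all $x\ne0$ and all $T\subseteq[n]$ with $|T|\le2d$.*

1. *We have $|x|/2\le r(x)\le2|x|$. Also $z(x)\ge0$ coordinatewise, and $|z(x)|\le r(x)/(25m)$.*
2. *We have $\big\|\kappa^{-1}PJ(x)-\binom{I}{0}\big\|\le\gamma$.*
3. *Let $U_T$ have columns $u_i$ for $i\in T$. Then $\|U_T\|\le2\sqrt m$, and $|P_2U_Ts|\ge\frac12\sqrt m\,|s|$ for all $s$. Also $|w_i|\le\sqrt m$ for all $i$.*
4. *At most $2d$ indices $i\in[n]$ satisfy $|w_i\cdot x|\le\theta|x|$.*

*Proof.* The variables $\xi_i$, $e\cdot u_i$, $P_1u_i$, $P_2u_i$, and $w_i$ are independent standard Gaussians. For independent standard Gaussians $g,w\in\mathbb R^d$,
$$\mathbb E\,\sigma(w\cdot x)=\frac{|x|}{\sqrt{2\pi}},\qquad\mathbb E[g\,\mathrm{sgn}(g\cdot w)\mid w]=\sqrt{\frac2\pi}\,\frac w{|w|},\qquad\mathbb E\Big[\frac{ww^\top}{|w|}\mathbf 1[w\cdot x>0]\Big]=\frac{\mathbb E|w|}{2d}I .$$
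These identities give
$$\mathbb E\,r(x)=|x|,\qquad\mathbb E\,z(x)=\lambda|x|\,e+\kappa P_1^\top x,\qquad\mathbb E\,PJ(x)=\kappa\tbinom I0 .$$

Append to $J(x)$ the corresponding row for $r$, and apply Fact 4.2 to each entry. The expected supremum over $x$ of the deviation from the mean, in operator norm, is $O(md\sqrt{d\ln n/n})\le\gamma\kappa/100$. So with probability at least $0.99$ the deviation is at most $\gamma\kappa$ for all $x$. This gives item 2 and the bounds on $r$. It also gives
$$z_j(x)\ge(\lambda/\sqrt m-2\kappa)|x|\ge0,\qquad|z(x)|\le(\lambda+2\kappa)|x|\le4\lambda\,r(x),$$
which completes item 1.

Item 3 follows from Fact 4.1 with $t=\sqrt m/4$. We take a union bound over the $n$ vectors $w_i$ and the at most $(n+1)^{2d}$ sets $T$.

For item 4, take a $(\theta/\sqrt m)$-net of the unit sphere with at most $(3\sqrt m/\theta)^d$ points. If item 3 holds and item 4 fails, some net point $x'$ has $|w_i\cdot x'|\le2\theta$ for $2d$ indices. This has probability at most
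$$(3\sqrt m/\theta)^d\,n^{2d}\,(2\theta)^{2d}=(12\sqrt m/n)^d\le0.01 .\qquad∎$$

From now on we fix weights and a set $S$ satisfying Lemma 8.1. By item 1, the output of layer 2 equals its input.

### 8.2 Computing a local decoder

**Lemma 8.2.** *For every $\eta\in(0,1/2]$ there is a threshold circuit of size $\mathrm{poly}(d,\log(1/\eta))$ and depth $O(\min\{\log d,\log\log(d/\eta)\})$ with the following property. It reads $q\in\mathbb R^m$, given with $O(\log d)$ bits per entry. It outputs $\hat B\in\mathbb R^{d\times m}$ in binary, with $O(\log d)$ bits before the point. Whenever $r(x)=1$ and $\|q-z(x)\|_\infty\le n^{-5}$,*
$$|\hat Bz(x)-x|\le\eta .$$

*Proof.* Fix such an $x$, and note that $1/2\le|x|\le2$. The circuit has $S$ hard-wired. It also holds all the real constants it needs, rounded to $b=O(\log(d/\eta))$ bits, where the implied constant is large.

**Locating $x$.** Let $\phi=\kappa^{-1}P_1z$. By item 2, the continuous piecewise linear map $\phi-\mathrm{id}$ is $\gamma$-Lipschitz. Starting from $x^{0}=0$, iterate
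$$x^{t+1}=\kappa^{-1}P_1q-\big(\phi(x^t)-x^t\big).$$
Including rounding errors, we have $|x^{t+1}-x|\le\gamma|x^t-x|+n^{-4}/2$. Therefore $|x^{20}-x|\le n^{-4}$. By Fact 4.3, we obtain in constant depth numbers $\omega_i$ with $|\omega_i-w_i\cdot x|\le\theta/8$.

Let $A=\{i:\omega_i>\theta/4\}$ and $T=\{i:|\omega_i|\le\theta/4\}$. The set $\{i:w_i\cdot x>0\}$ contains $A$ and is contained in $A\cup T$. By item 4, $|T|\le2d$.

**Treating the neurons of $T$ as unknowns.** Define
$$K_0=\frac{4\pi}{n\kappa}\sum_{i\in A\cap S}Pu_iw_i^\top,\qquad K=\big[\,K_0\ \ \ PU_T/\sqrt m\,\big].$$
Then $\kappa^{-1}Pz(x)=K\binom xs$ for some $s\in\mathbb R^T$.

The matrix $K_0$ differs from $\kappa^{-1}PJ(x)$ by at most $2d$ terms. By item 3, their total norm is at most $16\pi dm/(n\kappa)\le\gamma$. So $K$ is within $2\gamma\le1/30$ of
$$\begin{pmatrix}I&P_1U_T/\sqrt m\\0&P_2U_T/\sqrt m\end{pmatrix}.$$
Suppose this last matrix maps $(x',s')$ to $(p_1,p_2)$. Item 3 gives $|s'|\le2|p_2|$ and $|x'|\le|p_1|+4|p_2|$, so its least singular value is at least $1/7$. Hence all singular values of $K$ lie in $[1/10,4]$.

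Let $G=K^\top K$, and let $B$ consist of the first $d$ rows of $\kappa^{-1}G^{-1}K^\top P$. Then $Bz(x)=x$ and $\|B\|\le400/\kappa=\mathrm{poly}(d)$.

**Computing $B$.** To give the matrices a fixed shape, add a zero column to $K$ for each $i\notin T$, and put a $1$ in the matching diagonal entry of $G$. This does not change $B$, and the eigenvalues of $G$ lie in $[1/100,16]$. Rounding the constants therefore changes $B$ by at most $\mathrm{poly}(d)\,2^{-b}$.

Every step except the inversion of $G$ takes constant depth. By Fact 4.3, the inverse can be computed to $b$ bits in depth $O(\log d)$. Alternatively,
$$\Big\|G^{-1}-\frac1{16}\prod_{j=0}^{t-1}\Big(I+(I-G/16)^{2^j}\Big)\Big\|\le100\Big(1-\frac1{1600}\Big)^{2^t}.$$
So $t=O(\log b)$ rounds of matrix products, on numbers of $\mathrm{poly}(b)$ bits, also suffice. ∎

### 8.3 Patching the local decoders together

**Lemma 8.3.** *There is a network $X$ with $|X(r(x),z(x))-x|\le\varepsilon/2$ for all $|x|\le1$. It has $O(\min\{\log d,\log\log(d/\varepsilon)\})$ hidden layers. Its width and weights are bounded by $\mathrm{poly}(d,\log(1/\varepsilon))$.*

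The proof uses two standard devices: shifted grids (see [LSYZ21]) and the simulation of threshold gates by ReLUs (see [VS20]).

*Proof.* We build a network with biases that has error at most $\varepsilon/4$ when $r(x)=1$. Multiplying each bias by the input $r$ then gives a bias-free network. By homogeneity, its error is at most $r(x)\varepsilon/4\le\varepsilon/2$ on the unit ball. So assume $r(x)=1$, and write $z=z(x)\in[0,1]^m$.

**Grids.** Let $\mu=n^{-6}/(4(m+1))$. For $s=0,\dots,m$, let
$$\mathcal T_s=n^{-6}\Big(\mathbb Z+\frac s{m+1}\Big)\cap[-1,2],\qquad g_s=\sigma\Big(1-\frac1\mu\sum_{j\in[m]}\sum_{t\in\mathcal T_s}\sigma(2\mu-|z_j-t|)\Big).$$
Distinct points of $\bigcup_s\mathcal T_s$ are at least $4\mu$ apart. So each $z_j$ is at distance less than $2\mu$ from at most one of them. There are $m$ coordinates and $m+1$ grids, so some $g_s$ equals $1$. Moreover, $g_s>0$ implies $|z_j-t|>\mu$ for all $j$ and all $t\in\mathcal T_s$.

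**One candidate per grid.** Suppose $g_s>0$. For $t\in\mathcal T_s$, the quantity
$$\big(\sigma(z_j-t)-\sigma(z_j-t-\mu)\big)/\mu$$
is exactly the bit $\mathbf 1[z_j>t]$. A constant-depth circuit converts these bits into a point $q$ with $\|q-z\|_\infty\le n^{-5}$. We feed $q$ to the circuit of Lemma 8.2.

For an integer $L$ we have $\mathbf 1[L\ge1]=\sigma(L)-\sigma(L-1)$, so each layer of gates costs one hidden layer. Write $\hat B$ as a difference of two nonnegative matrices. For each of their bits $\beta$, we have $\beta z_j=\sigma(z_j+\beta-1)$. One more layer therefore computes $X_s=\hat Bz$.

We conclude that $|X_s-x|\le\eta$ whenever $g_s>0$. When $g_s=0$, the same subnetwork produces some value $X_s$ about which we claim nothing.

**Combining the candidates.** Let $G_{-1}=0$ and $G_s=4(g_0+\dots+g_s)$. In coordinate $l$, the network outputs
$$-2+\sum_{s=0}^m\Big(\sigma(X_{s,l}+2-G_{s-1})-\sigma(X_{s,l}+2-G_s)\Big).$$
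A term with $g_s=0$ vanishes for any value of $X_{s,l}$. So replacing every $X_{s,l}$ by $x_l$ changes the output by at most $2(m+1)\eta$. After this replacement the sum telescopes. Since $0\le x_l+2\le4\le G_m$, the result is $x_l$. It remains to take $\eta=\varepsilon/(8(m+1)\sqrt d)$. ∎

### 8.4 Realizing the network by pruning

*Proof of Theorem 3.* Write $H=2\ell+3$. Every $f\in\mathcal F(d,h)$ is $1$-Lipschitz. So $F=f\circ X$ satisfies $|F(r(x),z(x))-f(x)|\le\varepsilon/2$ on the unit ball.

After padding, $F$ has exactly $\ell$ hidden layers, each of width $b-1$. Its matrices $B_1,\dots,B_{\ell+1}$ have norm at most $\Lambda$. Here $b$ and $\Lambda$ are $\mathrm{poly}(d,\log(1/\varepsilon))$ and depend on neither $f$ nor the weights.

We add one dominant coordinate to each layer. Let $\Gamma=2+4\sqrt b\,(\Lambda+1)$, and define
$$M_1(r,z)=\big(\Gamma r,\ B_1(r,z)\big),\qquad M_j=\mathrm{diag}(\Gamma,B_j)\ \ (2\le j\le\ell),\qquad M_{\ell+1}=\frac{4\pi}n\,(0,\ B_{\ell+1}).$$
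On the output of layer 2, the network with these matrices computes $F(r(x),z(x))$.

Keep the first $b$ neurons in layers $4,6,\dots,2\ell+2$. We prune layer $2j+1$ to implement $M_j$. If its input dimension is $k$, apply Lemma 3.1 with
$$V=\{(v_0,v')\in\mathbb R\times\mathbb R^{k-1}:\ v_0\ge1,\ |v'|\le2\sqrt k\},$$
which has Gaussian measure at least $1/10$. Use $R=2\Gamma\sqrt b$, failure probability $1/(10(\ell+1))$, and accuracy
$$\eta=\frac{\varepsilon}{2n(\ell+1)(2\Gamma)^\ell}.$$
The required width is $\mathrm{poly}(d,H,\log(1/\varepsilon))$. With probability at least $0.9$, we obtain for every $f$ subset sums $\tilde M_j$ with $\|\tilde M_j-M_j\|\le\eta$.

We must check that the kept neurons of the odd layers are linear. Call $(\rho,a)\in\mathbb R\times\mathbb R^{k-1}$ *dominated* if $2\sqrt k\,|a|\le\rho$. Every $v\in V$ has nonnegative inner product with every dominated vector. The output of layer 2 is dominated, by item 1 of Lemma 8.1.

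If $s=(\rho,a)$ is dominated, then $|s|\le2\rho$. So for $j\le\ell$, the first coordinate of $\tilde M_js$ is at least $(\Gamma-2)\rho$, and the remaining coordinates have norm at most $2(\Lambda+1)\rho$. By the choice of $\Gamma$, the vector $\sigma(\tilde M_js)$ is again dominated. By induction, the pruning computes the network with matrices $\tilde M_j$.

All the $M_j$ and $\tilde M_j$ have norm at most $2\Gamma$, and the output of layer 2 has norm at most $n$. Replacing the matrices one at a time changes the output by at most $(\ell+1)\eta(2\Gamma)^\ell n=\varepsilon/2$. Together with Lemma 8.1, the success probability is at least $0.8$. ∎

## 9 Lower bounds

### 9.1 Proof of Theorem 4

As in [FGMN26], we start from the fact that a pruning must have a kink near every kink of the target. We apply this at one carefully placed point for each kept neuron.

*Proof.* Since $\sigma(t)=(t+|t|)/2$ and $f$ is not linear, we can write $f$ as a linear function plus a nonempty sum $\sum_sc_s|\alpha_s\cdot x|$. Here each $c_s\neq0$, and the unit vectors $\alpha_s$ are pairwise nonparallel. The host's distribution is invariant under rotations of the input. We may therefore assume $\alpha_1=e_1$ and $\alpha_s\cdot e_2\ne0$ for all $s\ge2$.

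**Test points.** Let $x(\theta)=e_2\cos\theta+e_3\sin\theta$. The first-layer weights satisfy
$$w_i\cdot x(\theta)=\rho_i\sin(\theta-\theta_i),$$
where the $\theta_i$ are independent and uniform in $[0,2\pi)$, and $\rho_i^2\sim\chi^2_2$. Define
$$\Delta=\frac1{100N^2},\qquad\tau=\frac{5\varepsilon}{|c_1|},\qquad x_i=x(\theta_i+\Delta),\qquad L_i=\{x_i+te_1:|t|\le\tau\}.$$
Thus $x_i$ lies just past the point of the circle at which neuron $i$ switches on. By choosing $c$ small, we may assume that $\tau N^7$ is as small as we wish.

Consider the following events.

1. Every $\rho_i$ is at least $1/(100\sqrt N)$.
2. The $\theta_i$ are pairwise at distance at least $2\Delta$ modulo $\pi$.
3. We have $\sum_i(w_i\cdot e_1)^2\le100N$.
4. No segment $L_i$ meets a hyperplane $\alpha_s^\perp$ with $s\ge2$.
5. Every row of $W_2$ has squared norm at most $100N$.

Each fails with probability at most $0.01$. For items 1 and 2 this is a union bound, and for item 3 it is Markov's inequality. For item 4, each $x_i$ is uniform on the circle, so the failure probability is $O_f(N\tau)$. For item 5, apply Chebyshev's inequality to each row and take a union bound.

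By items 1 and 2, for all $i$ and $i'$,
$$|w_{i'}\cdot x_i|\ge\rho_{i'}\sin\Delta\ge\mu:=\frac1{2\cdot10^4\,N^{5/2}}.$$
By item 3, $\tau|w_{i'}\cdot e_1|\le10\tau\sqrt N<\mu$. So every first-layer output is affine on every segment $L_i$.

**Approximation forces coincidences.** Suppose a pruning $g$ $\varepsilon$-approximates $f$. By homogeneity, $|g-f|\le2\varepsilon$ on $L_i$. By item 4,
$$|f(x_i+\tau e_1)+f(x_i-\tau e_1)-2f(x_i)|=2|c_1|\tau=10\varepsilon .$$
Hence $g$ is not affine on $L_i$. For $H=1$ this is already a contradiction, so assume $H=2$.

Let $S$ be the kept set of layer 1, which must be nonempty. Let $u_{ji}$ be the entries of $W_2$, and put
$$p_j^S(x)=\sum_{i\in S}u_{ji}\,\sigma(w_i\cdot x).$$
Since $g$ is not affine on $L_i$, some $p_j^S$ vanishes at a point of $L_i$. By items 3 and 5, its slope along $e_1$ is at most $100N$ in magnitude. We conclude that
$$\text{for every }i\text{ there is }j\in[N]\text{ with }|p_j^S(x_i)|\le100N\tau.\tag{2}$$

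**The coincidences are unlikely.** Condition on first-layer weights that satisfy items 1 to 4. The $u_{ji}$ remain independent standard Gaussians. We bound the probability that (2) holds for some nonempty $S$.

Fix $S$ and let $k=\lceil|S|/2\rceil$. One of the intervals $[0,\pi)$ and $[\pi,2\pi)$ contains the angles of $k$ elements of $S$. Order these so that $\theta_{i_1}<\dots<\theta_{i_k}$. For $t'>t$ we have
$$\theta_{i_t}+\Delta-\theta_{i_{t'}}\in(-\pi,0),$$
so neuron $i_{t'}$ is inactive at $x_{i_t}$. Thus $p_j^S(x_{i_t})$ does not involve columns $i_{t+1},\dots,i_k$ of $W_2$. It involves $u_{j,i_t}$ with a coefficient of at least $\mu$.

Fix $j_1,\dots,j_k\in[N]$. Reveal the columns outside $\{i_1,\dots,i_k\}$ first, and then reveal $i_1,\dots,i_k$ in order. The event $|p^S_{j_t}(x_{i_t})|\le100N\tau$ is determined once column $i_t$ is revealed. Given the earlier columns, its probability is at most
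$$\beta:=100N\tau/\mu=O(\tau N^{7/2}).$$
So all $k$ events occur with probability at most $\beta^k$.

For each $k$, there are at most $2N^{2k}$ sets $S$ and $N^k$ sequences $j_1,\dots,j_k$. Since $N^3\beta=O(\tau N^{13/2})$ is small, the probability that (2) holds for some nonempty $S$ is at most
$$\sum_{k\ge1}2\,(N^3\beta)^k\le0.05 .$$
Adding the failure probabilities of items 1 to 5 gives at most $0.1$.

For $f=\sigma(\alpha\cdot x)$ with $|\alpha|=1$, we have $c_1=1/2$ and item 4 is vacuous. So in that case $c$ is absolute. ∎

### 9.2 Proof of Proposition 2.4

Fix the kept sets, and condition on all weights except those into the output. Then $g(x_0)$ is either zero or a centered Gaussian. Whatever its variance, a centered Gaussian has density at most $1/(|t|\sqrt{2\pi e})$ at $t$. This is at most $1/(2v)$ when $|t|\ge v/2$. Hence
$$\Pr\big[|g(x_0)-f(x_0)|\le\varepsilon\big]\le\varepsilon/v .$$
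There are $2^{HN}$ prunings, so $2^{HN}\varepsilon/v\ge1/2$. ∎
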